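\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathbb H}

\title{Bounded velocity of the mean field in monotone one-dimensional games with singular controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast the population moves in a mean field game (MFG) whose players may move at velocity $\theta$. We consider a one-dimensional Brownian state, positive proportional control costs, a drift depending only on the population, and a smooth, uniformly convex, monotone running cost. The interaction need not be small. On compact subintervals of $(0,T)$ we show that (i) every equilibrium flow is Lipschitz in the quadratic Wasserstein metric, with a constant independent of $\theta\in(0,\infty]$, and (ii) for finite $\theta$, the fraction of players acting at any given time is $O(1/\theta)$. We deduce that, with controls of finite variation, nobody jumps after time zero and every equilibrium is a reflection between two curves of class $C^\infty(0,T)$.
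\end{abstract}

\section{Introduction}

Mean field games, introduced in \cite{LL,HMC}, describe a large population through the flow $\{\mu_t\}$ of its distributions. When control has a proportional cost, a player who acts does so as fast as the model permits. One may cap the velocity at some level $\theta$, or admit all controls of finite variation. Cao, Guo and Lee \cite{CGL} proposed the MFG with a large cap as an approximation of $N$-player games of both kinds. They construct its solution in a class of flows that are H\"older continuous in time. Their H\"older constant grows linearly in $\theta$ \cite[Proposition 3.5]{CGL}, because the estimate allows everybody to move at full speed at once.

Does this happen in equilibrium? Or does the mean field keep a bounded velocity when the bound on the players is removed?

{\bf Time regularity in MFGs with singular controls.}
The difficulty is a circular dependence. A player acts when her state is outside an interval, whose endpoints move about as fast as the mean field. The endpoints in turn push the population, which may then move as fast as they do. These two bounds close only for a weak interaction. A strictly convex cost of velocity would break the circle, but a proportional cost charges the same for fast and slow displacements.

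Accordingly, the general existence theory for controls of finite variation \cite{FH,DH} takes limits of regular controls in Skorokhod $M_1$ topologies, and yields flows that are only known to be c\`adl\`ag. The boundaries are explicit, and constant in time, in the stationary models of \cite{GX,CDF}. The closest results on a finite horizon concern a capacity expansion game with interaction in the drift. There an iterative scheme produces a reflecting boundary \cite{CDGL}, for which integral equations are derived in \cite{DLG}. See also \cite{ACF} for MFGs arising from mean field singular control. We know of no earlier velocity bound for the mean field that is uniform in $\theta$, and of no earlier $C^\infty$ result for time-dependent equilibrium boundaries in such games.

{\bf Our work.}
We study the one-dimensional game of \cite{CGL} with positive control costs and two changes. The running cost is smooth and uniformly convex instead of globally Lipschitz, and the drift does not depend on the player's own state. Under Lasry--Lions monotonicity, or more generally strong displacement monotonicity, we prove that away from times $0$ and $T$ the mean field has bounded velocity uniformly in $\theta$. In the game of finite variation, the free boundaries and the density are then infinitely differentiable on $(0,T)$.

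Three estimates break the circle. First, the speed of the thresholds is bounded by a maximal function of the speed of the mean field (Proposition \ref{threshold}). Second, if the thresholds have bounded kinetic energy and speed at most $K$, then the average velocity of the players is $O(\sqrt K)$ (Proposition \ref{activity}). Third, monotonicity bounds the kinetic energy (Proposition \ref{energy}). The square root is what makes a smallness condition unnecessary.

{\bf Other related work.}
Several of our tools have precedents. Comparing a solution with its reparametrization in time gives Sobolev estimates for first order MFGs in \cite{PS,GM}. There the coercivity comes from a local coupling or from the Hamiltonian, while here it comes from convexity in the state. Lipschitz free boundaries for a single player are obtained by comparing time and space derivatives in \cite{SS,DS}. Boundaries of finite energy, and their removal by Girsanov's theorem, appear in models of contagion through hitting times \cite{NS,HLS}. The passage from Lipschitz to $C^\infty$ follows Schaeffer's argument for the Stefan problem \cite{Sch}, applied here to a forward--backward system. A different free boundary, the edge of the support in first order MFGs, is studied in \cite{Mun}.

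\section{Problem formulations and main results}

Fix $T,\sigma,\gamma_1,\gamma_2>0$. Let $W$ be a Brownian motion and $\chi$ an independent square-integrable random variable, and let $(\mathcal F_t)$ be their augmented filtration. Write $\HH$ for the Hilbert space of progressively measurable processes with $\|\xi\|^2=\E\int_0^T\xi_t^2dt<\infty$, and $D^2$ for the Wasserstein metric of order two. For $0<\delta<\min(1,T/2)$, put $I_\delta=[\delta,T-\delta]$.

\subsection{MFGs with singular controls}

{\bf Controls.}
Let $\U_\infty$ consist of the adapted c\`adl\`ag processes $\xi\in\HH$ of finite variation with $\xi_{0-}=0$, $\xi_T=\xi_{T-}$ and $\E|\xi|_T<\infty$. Here $\xi=\xi^+-\xi^-$ is the Jordan decomposition and $|\xi|=\xi^++\xi^-$. (A jump at $T$ would only add cost.) For $\theta<\infty$, let $\U_\theta$ consist of those $\xi$ with $\xi_t=\int_0^t\dot\xi_sds$ and $|\dot\xi|\le\theta$.

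{\bf The games.}
Given $b_0:\R\to\R$ and $f_0:\R^2\to\R$, set
\[
b(\mu)=\int b_0(y)\mu(dy),\qquad f(x,\mu)=\int f_0(x,y)\mu(dy).
\]
Facing a flow $\{\mu_t\}$, a player has the state and cost
\begin{gather*}
dx_t=b(\mu_t)dt+\sigma dW_t+d\xi_t,\qquad x_{0-}=\chi,\\
J(\xi\,|\,\{\mu_t\})=\E\Big[\int_0^Tf(x_t,\mu_t)dt+\gamma_1\xi_T^++\gamma_2\xi_T^-\Big].
\end{gather*}

\begin{definition}
Let $\theta\in(0,\infty]$. A pair $(\xi,\{\mu_t\})$ is a \emph{solution} if $\xi$ minimizes $J(\cdot\,|\,\{\mu_t\})$ over $\U_\theta$ and $\mu_t$ is the law of $x_t$ for every $t$. The game is called (MFG-BD) if $\theta<\infty$ and (MFG-FV) if $\theta=\infty$.
\end{definition}

\subsection{Main results}

For a square-integrable random variable $X$, put $G(X)=\partial_xf(X,\mathrm{Law}(X))$. We make three assumptions.
\begin{itemize}
\item[(B1).] $b_0$ and $f_0$ are $C^\infty$. The function $b_0$, each of its derivatives, and each derivative of $f_0$ of order at least two are bounded. Let $L$ bound the second derivatives of $f_0$.
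\item[(B2).] (Convexity) $\partial_{xx}f_0\ge\lambda$ for some $\lambda>0$.
\item[(B3).] (Monotonicity) $\E[(G(X)-G(Y))(X-Y)]\ge\lambda\E|X-Y|^2$ for all square-integrable $X,Y$.
\end{itemize}
Assumption (B3) is strong displacement monotonicity \cite{Ahu,GMMZ}. Given (B1) and (B2), it follows from the Lasry--Lions inequality
\[
\int(f(x,\mu^1)-f(x,\mu^2))(\mu^1-\mu^2)(dx)\ge0,
\]
which is assumed in \cite{CGL}. Indeed, apply this inequality to the laws of $X+\epsilon\eta$ and $X$, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives $\E[\partial_{xy}f_0(X,\tilde X)\eta\tilde\eta]\ge0$, where $(\tilde X,\tilde\eta)$ is an independent copy of $(X,\eta)$. Integrating the derivative of $G$ along a segment gives (B3). For example, $f_0(x,y)=(x-\kappa y)^2$ is covered for every $\kappa\in(-\infty,1)$.

\begin{mainthm}
Assume \emph{(B1)--(B3)}. For every $\theta\in(0,\infty]$ a solution exists, and it is unique if $b_0$ is constant. For every $\delta$ there is a constant $C_\delta$, independent of $\theta$, such that every solution has the following properties.
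\begin{itemize}
\item[a).] For all $s<t$ in $I_\delta$,
\[
D^2(\mu_s,\mu_t)+\E\big[|\xi|_t-|\xi|_s\big]\le C_\delta(t-s).
\]
\item[b).] If $\theta<\infty$, then $\dot\xi_t=\theta1_{\{x_t<a_1(t)\}}-\theta1_{\{x_t>a_2(t)\}}$ for two curves $a_1<a_2$ that are $C_\delta$-Lipschitz on $I_\delta$, and
\[
\PP\big(x_t\notin[a_1(t),a_2(t)]\big)\le C_\delta/\theta,\qquad t\in I_\delta.
\]
\item[c).] If $\theta=\infty$, then $\xi$ is continuous on $(0,T]$. There are curves $a_1<a_2$ in $C^\infty(0,T)$ such that, on $(0,T)$, the state stays in $[a_1,a_2]$, $\xi^+$ increases only when $x_t=a_1(t)$, and $\xi^-$ increases only when $x_t=a_2(t)$. Moreover, $\mu_t$ has a density $m(t,x)$ that is $C^\infty$ on $\{0<t<T,\ a_1(t)\le x\le a_2(t)\}$, and
\[
\frac d{dt}\E\xi_t^+=\frac{\sigma^2}2m(t,a_1(t)),\qquad \frac d{dt}\E\xi_t^-=\frac{\sigma^2}2m(t,a_2(t)).
\]
\end{itemize}
\end{mainthm}

The order $1/\theta$ is optimal, and the initial time has to be excluded; see Remark \ref{sharp}.

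\section{Derivation of the Main Theorem}

We first prove two estimates for a single player, then bound the kinetic energy of an equilibrium, and finally combine the three. Constants may change from line to line, but never depend on $\theta$.

\subsection{Control problems}\label{control}

Let $\theta<\infty$. Suppose that a marginal cost $g:[0,T]\times\R\to\R$ satisfies
\begin{equation}\label{g}
\lambda\le\partial_xg\le L,\qquad |g(t,0)|\le L_0,\qquad \sup_x|g(t,x)-g(s,x)|\le\int_s^tk\quad(s<t),
\end{equation}
where $k\ge0$ is bounded. In this subsection constants may depend on $T,\sigma,\gamma_1,\gamma_2,\lambda,L,L_0$, but not on $k$. Define the one-sided maximal function
\[
k^*(t)=\sup_{t<s\le T}\frac1{s-t}\int_t^sk.
\]

Consider the problem of minimizing, over adapted $\alpha$ with $|\alpha|\le\theta$,
\[
\E\int_t^T\Big(\int_0^{X_s}g(s,y)dy+\gamma_1\alpha_s^++\gamma_2\alpha_s^-\Big)ds,\qquad dX_s=\alpha_sds+\sigma dW_s,\quad X_t=x.
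\]
It has a unique minimizer, by weak compactness and strict convexity. The adjoint process
\[
p_s=\E\Big[\int_s^Tg(s',X_{s'})ds'\,\Big|\,\mathcal F_s\Big]
\]
is continuous. The first order condition says that, almost everywhere, $\alpha_s$ minimizes $a\mapsto p_sa+\gamma_1a^++\gamma_2a^-$ over $[-\theta,\theta]$. Any two pairs related in this way satisfy
\begin{equation}\label{mono}
(p-p')(\alpha-\alpha')\le0.
\end{equation}
Put $u(t,x)=p_t$, which is deterministic. Uniqueness and the independence of Brownian increments give $p_s=u(s,X_s)$, also for a random initial state.

\begin{proposition}\label{threshold}
Assume \eqref{g}, and put $d_0=(\gamma_1+\gamma_2)/(LT)$.
\begin{itemize}
\item[(i)] For $t<T$, the function $u(t,\cdot)$ is strictly increasing and $LT$-Lipschitz. The equations $u(t,\beta_1(t))=-\gamma_1$ and $u(t,\beta_2(t))=\gamma_2$ have solutions, and for some constants $C,R$,
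\[
\beta_2-\beta_1\ge d_0,\qquad |\beta_i(t)|\le\frac C{T-t},\qquad \beta_1\le R,\qquad\beta_2\ge-R.
\]
The optimal control is the feedback
\begin{equation}\label{feedback}
\alpha(t,x)=\theta1_{\{x<\beta_1(t)\}}-\theta1_{\{x>\beta_2(t)\}}.
\end{equation}
\item[(ii)] Put $R_\delta=R+C/\delta+1$. For $t,t'\in[0,T-\delta]$ and $|x|,|x'|\le R_\delta$,
\begin{equation}\label{cone}
x'-x\ge C_\delta\Big|\int_t^{t'}(1+k^*)\Big|\quad\Longrightarrow\quad u(t,x)\le u(t',x').
\end{equation}
In particular, $\beta_i$ is Lipschitz on $[0,T-\delta]$, with $|\dot\beta_i|\le C_\delta(1+k^*)$ almost everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a comparison identity.} Take the optimal triples $(X,p,\alpha)$ and $(X',p',\alpha')$ from $(t,x)$ and $(t',x')$. Shift both clocks to start at zero, and use the same Brownian motion. Let $S=T-\max(t,t')$ and $\tau=\inf\{s:p_s=p_s'\}\wedge S$. If $p_0>p_0'$, then \eqref{mono} gives $X_s-X_s'\le x-x'$ on $[0,\tau]$. By optional stopping,
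\begin{equation}\label{comparison}
p_0-p_0'=\E\Big[\int_0^\tau\big(g(t+s,X_s)-g(t'+s,X_s')\big)ds+(p_S-p_S')1_{\{\tau=S\}}\Big].
\end{equation}

\emph{Step 2: dependence on $x$.} Let $t=t'$ and $x>x'$. By Fubini's theorem and \eqref{mono},
\[
0<\lambda\E\int_0^S|X-X'|^2ds\le(p_0-p_0')(x-x')+\E\int_0^S(p-p')(\alpha-\alpha')ds\le(p_0-p_0')(x-x').
\]
Hence $p_0>p_0'$. Since $p_S=p_S'=0$, identity \eqref{comparison} gives $p_0-p_0'\le LT(x-x')$.

\emph{Step 3: location of the thresholds.} Let $x\ge0$ and $\ell\in[0,\gamma_2]$, and suppose that $p_0<\ell$. In this step only, let $S=T-t$ and $\tau=\inf\{s:p_s=\ell\}\wedge S$. Before $\tau$ we have $\alpha\ge0$, so $g(t+s,X_s)\ge\lambda x-L_0-L\sigma|W_s|$. Also $\PP(\tau=S)\le\E\tau/S$, and
\[
\E\int_0^\tau|W_s|ds\le\E\tau+\int_0^T\E W_{s\wedge\tau}^2ds\le(1+T)\E\tau.
\]
Optional stopping therefore yields $p_0\ge\ell+(\lambda x-C-\ell/S)\E\tau$. It follows that
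\[
u(t,x)\ge\ell\qquad\text{whenever}\qquad\lambda x\ge C+\ell/(T-t).
\]
A symmetric statement holds for negative $x$. Taking $\ell=\gamma_2$ and $\ell=0$, and using Step 2, proves the claims about $\beta_i$ in (i). The first order condition gives \eqref{feedback}, since a diffusion with bounded drift has no atoms at positive times.

\emph{Step 4: dependence on $t$.} Let $x\le x'$ and suppose that $p_0>p_0'$. Write $t_*=\min(t,t')$ and $h=|t-t'|$. The integral in \eqref{comparison} is at most
\[
\int_0^\tau\Big(\int_{t_*+s}^{t_*+s+h}k\Big)ds-\lambda(x'-x)\tau\le\tau\Big(\int_{t_*}^{t_*+h}k^*-\lambda(x'-x)\Big).
\]
To bound the terminal term, let $Y$ be the state that starts at time $t_*$, and put $\psi(y)=((|y|-R_\delta)^+)^2$. Outside $[-R,R]$ the feedback never points outwards. So $\psi(Y_s)-\sigma^2s$ is a supermartingale starting from zero.

One of $p_S,p_S'$ vanishes. The other is the conditional expectation of an integral of $g$ along $Y$ over a time $h$. As $|g|\le C_\delta(1+\psi)$, we get $|p_S-p_S'|\le C_\delta h(1+\psi(Y_S))$. Moreover,
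\[
\E\big[(1+\psi(Y_S))1_{\{\tau=S\}}\big]\le\E\tau/\delta+\E\psi(Y_\tau)\le(1/\delta+\sigma^2)\E\tau.
\]
Thus \eqref{comparison} forces $\lambda(x'-x)<C_\delta h+\int_{t_*}^{t_*+h}k^*$, which proves \eqref{cone}. The bound on $\dot\beta_i$ follows because $u(t,\cdot)$ is strictly increasing.
\end{proof}

Since the feedback never points outwards outside $[-R,R]$, an optimal state started at time $t$ satisfies
\begin{equation}\label{confine}
\sup_{t\le s\le T}|X_s|\le\max(|X_t|,R)+2\sigma\sup_{s\le T}|W_s|.
\end{equation}

The next estimate bounds the probability that the player is acting. It is stated for $\beta_1$, and holds symmetrically for $\beta_2$.

\begin{proposition}\label{activity}
Let $\theta\ge1$, and let $X$ follow the feedback \eqref{feedback} from time zero. Let $0<\rho<t<T$ with $\rho\le1$, and let $K\ge1$. Suppose that, on $[t-\rho,t]$,
\[
|\dot\beta_1|\le K,\qquad\int_{t-\rho}^t\dot\beta_1^2\le A,\qquad\sup_s\E|X_s-\beta_1(s)|\le A.
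\]
Then there is a constant $C_A$, independent of $\theta$, $K$ and $\rho$, such that
\begin{align}
\PP(X_t\le\beta_1(t)+y)&\le C_A\rho^{-1/2}(y+1/\theta)^{1/2},\qquad0\le y\le d_0,\label{holder}\\
\theta\,\PP(X_t\le\beta_1(t))&\le C_A\rho^{-1}\sqrt K.\label{root}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: the dual process.} We use Siegmund duality \cite{Sie}. The function $F(s,x)=\PP(X_s\le x)$ solves $\partial_sF+\alpha\partial_xF=\frac{\sigma^2}2\partial_{xx}F$ in the sense of distributions. The drift is bounded, so the density $\partial_xF$ is locally bounded for $s>0$. Interior regularity for the heat equation gives $F\in W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, and It\^o's formula applies to such functions \cite[Section 2.10]{Kry}. For $0\le s\le\rho$, put
\[
H(s,y)=F(t-s,\beta_1(t-s)+y),\qquad dZ_s=\big(\dot\beta_1(t-s)-\theta1_{\{Z_s<0\}}\big)ds+\sigma dW_s.
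\]
Then $H(s,Z_s)$ is a bounded martingale until $Z$ reaches $d_0$.

\emph{Step 2: an exit estimate.} Let $0\le\kappa\le\theta/2$ and $0<\ell\le d_0$, with $\kappa\ell\le d_0$. Consider any It\^o process $Z$ with volatility $\sigma$, whose drift is at most $\kappa$ on $[0,\ell)$ and at most $-\theta/2$ on $(-\infty,0)$. Start it at a time $s_0\le\rho/2$ from $y\in[0,\ell]$. Let $\tau$ be its hitting time of $\ell$, and $s_1=s_0+\rho/2$. We claim that
\begin{equation}\label{exit}
\PP(\tau\le s_1)\le C\,\frac{y+1/\theta}\ell,\qquad\E\big[H(s_1,Z_{s_1})1_{\{\tau>s_1\}}\big]\le C_A\,\frac{y+1/\theta}\rho.
\end{equation}
Define $\psi$ by $\psi(-\infty)=0$ and
\[
\psi'(x)=e^{\theta x/\sigma^2}\quad(x<0),\qquad\psi'(x)=e^{-2\kappa x/\sigma^2}\quad(x\ge0).
\]
Then $\psi(Z)$ is a supermartingale up to $\tau$, with values in $[0,\bar\psi]$, where $\bar\psi=d_0+\sigma^2$. Also $\psi(y)\le y+\sigma^2/\theta$, and $\psi'\ge c:=e^{-2d_0/\sigma^2}$ on $[0,\ell]$. Since $\psi(\ell)\ge c\ell$, the first bound follows.

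Let $O$ be the time spent in $[0,\ell]$ before $\tau\wedge s_1$. It\^o's formula for $2\bar\psi\psi(Z)-\psi(Z)^2$ gives $c^2\sigma^2\E O\le2\bar\psi\psi(y)$. Hence $\PP(O>\rho/8)\le C(y+1/\theta)/\rho$. On the event $\{\tau>s_1,\ O\le\rho/8\}$ we have
\[
Z_{s_1}\le d_0-\theta\rho/8+\sigma(W_{s_1}-W_{s_0}).
\]
Now $H(s_1,\cdot)$ is the distribution function of a random variable with first absolute moment at most $A$. By Markov's inequality,
\[
\E H\big(s_1,d_0-\theta\rho/8+\sigma(W_{s_1}-W_{s_0})\big)\le\frac{8(A+d_0+\sigma)}{\theta\rho}.
\]
This proves \eqref{exit}.

\emph{Step 3: use of the energy bound.} Return to the process of Step 1, started from $(s_0,y)$. By Girsanov's theorem, there is a measure $\PP^0$ under which the term $\dot\beta_1$ is absent from its drift, and $\E^0[(d\PP/d\PP^0)^2]\le e^{A/\sigma^2}$. Apply \eqref{exit} under $\PP^0$, with $\kappa=0$ and $\ell=d_0$. The martingale property, the Cauchy--Schwarz inequality and $H^2\le H$ give
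\begin{equation}\label{H}
H(s_0,y)\le e^{A/(2\sigma^2)}\big(\E^0H(\tau\wedge s_1,Z_{\tau\wedge s_1})\big)^{1/2}\le C_A\rho^{-1/2}(y+1/\theta)^{1/2}
\end{equation}
for $s_0\le\rho/2$ and $0\le y\le d_0$. This contains \eqref{holder}.

\emph{Step 4: use of the speed bound.} If $K>\theta/2$, then \eqref{root} follows from \eqref{H} with $s_0=y=0$. Otherwise apply \eqref{exit} under $\PP$, with $\kappa=K$, $\ell=d_0/K$ and $s_0=y=0$. Using \eqref{H} at time $\tau$, we obtain
\[
H(0,0)\le\frac{CK}\theta\sup_{s\le\rho/2}H(s,d_0/K)+\frac{C_A}{\theta\rho}\le\frac{C_A\sqrt K}{\theta\rho}.\qedhere
\]
\end{proof}

\subsection{Game (MFG-BD)}

Let $\mathcal B$ be the set of $\|b_0\|_\infty$-Lipschitz functions $B$ on $[0,T]$ with $B_0=0$. For $B\in\mathcal B$, the \emph{frozen game} is obtained by replacing $b(\mu_t)dt$ with $dB_t$. Its state is $x_t=X_t+B_t$, where
\[
X_t=\chi+\sigma W_t+\xi_t.
\]
Every solution of the original game solves a frozen game. It therefore suffices to prove estimates for frozen games, with constants independent of $B$.

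\begin{proposition}\label{wellposed}
Assume \emph{(B1)--(B3)}. For each $B\in\mathcal B$ and $\theta\in(0,\infty]$, the frozen game has a unique solution $\xi^\theta$. It satisfies $\|\xi^\theta\|+\E|\xi^\theta|_T\le C$, and $\xi^\theta\to\xi^\infty$ in $\HH$ as $\theta\to\infty$. The original game has a solution, which is unique if $b_0$ is constant.
\end{proposition}

\begin{proof}
Put $\Phi_\theta(\xi)=\E[\gamma_1\xi_T^++\gamma_2\xi_T^-]$ on $\U_\theta$, and $\Phi_\theta=\infty$ elsewhere in $\HH$. Pathwise,
\[
\gamma_1\xi_T^++\gamma_2\xi_T^-=\sup\Big\{\int_0^T\xi_t\psi'(t)dt:\ \psi\in C^1,\ \psi(T)=0,\ -\gamma_1\le\psi\le\gamma_2\Big\}.
\]
An element of $\HH$ for which this supremum is integrable has a version in $\U_\infty$. For finite $\theta$, the set $\U_\theta$ is closed and convex. With Fatou's lemma, these facts show that $\Phi_\theta$ is convex and lower semicontinuous.

The operator $(\mathcal G\xi)_t=G(X_t+B_t)$ is $2L$-Lipschitz and $\lambda$-strongly monotone on $\HH$. By convexity of the cost, $\xi$ is a solution if and only if
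\begin{equation}\label{VI}
\langle\mathcal G\xi,\eta-\xi\rangle+\Phi_\theta(\eta)-\Phi_\theta(\xi)\ge0\qquad\text{for all }\eta\in\U_\theta.
\end{equation}
Equivalently, $\xi$ is a fixed point of $\xi\mapsto(\mathrm{Id}+\epsilon\partial\Phi_\theta)^{-1}(\xi-\epsilon\mathcal G\xi)$. As in \cite{LS}, this map is a contraction for small $\epsilon>0$. Taking $\eta=0$ in \eqref{VI} gives $\lambda\|\xi\|^2+\Phi_\theta(\xi)\le\|\mathcal G0\|\,\|\xi\|$, and hence the bounds.

Truncating $\xi^\infty$ at levels $\pm n$ and then averaging over $[t-\epsilon,t]$, with value zero at negative times, produces a control of bounded velocity. Neither operation increases the positive or negative variation. So there are $\eta^\theta\in\U_\theta$ with $\eta^\theta\to\xi^\infty$ and $\Phi_\theta(\eta^\theta)\le\Phi_\infty(\xi^\infty)$. Test \eqref{VI} for $\xi^\theta$ with $\eta^\theta$, test it for $\xi^\infty$ with $\xi^\theta$, and add. This gives
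\[
\lambda\|\xi^\theta-\xi^\infty\|^2\le\langle\mathcal G\xi^\theta,\eta^\theta-\xi^\infty\rangle\to0.
\]

Adding the inequalities for two different drifts shows that the solution is Lipschitz in $B$ for the uniform norm. Thus $B\mapsto\int_0^\cdot b(\mu_s)ds$ maps the compact convex set $\mathcal B$ continuously into itself, and Schauder's theorem solves the original game. If $b_0$ is constant, the original game is itself frozen.
\end{proof}

Now fix $B$ and $\theta<\infty$, and consider the solution of the frozen game. Put
\[
g(t,x)=\partial_xf(x+B_t,\mu_t),\qquad r(t)=\E|\dot\xi_t|.
\]
Since $\sup_t\E|X_t|\le C$, we have $|g(t,0)|\le C$. It\^o's formula for $\partial_xf_0(x+B_t,x_t)$ gives $\sup_x|g(t,x)-g(s,x)|\le C\int_s^t(1+r)$. A Lipschitz curve in a metric space has a metric derivative almost everywhere, whose integral bounds its increments \cite[Theorem 1.1.2]{AGS}. So \eqref{g} holds with $k(t)=\lim_{h\downarrow0}h^{-1}\sup_x|g(t+h,x)-g(t,x)|$, and
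\begin{equation}\label{kr}
k\le C(1+r),\qquad\int_0^Tk\le C.
\end{equation}
Section \ref{control} now applies. In particular $\dot\xi_t=\alpha_t:=\alpha(t,X_t)$, and we may take
\[
r(t)=\theta\,\PP\big(X_t\notin[\beta_1(t),\beta_2(t)]\big).
\]

\begin{proposition}\label{energy}
Assume \emph{(B1)--(B3)}. Then $\int_{I_\delta}(k^2+\dot\beta_1^2+\dot\beta_2^2)dt\le C_\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: a copy of the equilibrium on a different clock.} Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $I_\delta$ and supported in $I_{\delta/2}$. For $h>0$ with $h\|\zeta'\|_\infty\le1/2$, the map $\phi(t)=t+h\zeta(t)$ is a diffeomorphism of $[0,T]$.

There is a Brownian motion $\tilde W$ with $W_{\phi(t)}=\int_0^t\sqrt{\phi'}\,d\tilde W$, and $(\chi,\tilde W)$ generates the filtration $(\mathcal F_{\phi(t)})$. Hence $(X,p,\alpha,\xi)_{\phi(\cdot)}$ is a nonanticipating functional of $(\chi,\tilde W)$. Apply the same functional to $(\chi,W)$, and call the result $(\hat X,\hat p,\hat\alpha,\hat\xi)$. These processes are adapted to $(\mathcal F_t)$, and $\hat X_t$ has the law of $X_{\phi(t)}$. Moreover, $\hat X_0=\chi$ and
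\begin{gather*}
d\hat X_t=d\hat\xi_t+\sigma\sqrt{\phi'(t)}\,dW_t,\qquad d\hat\xi_t=\phi'(t)\hat\alpha_tdt,\qquad\hat\alpha_t=\alpha(\phi(t),\hat X_t),\\
\hat p_t=\E\Big[\int_t^T\phi'(s)G(\hat X_s+B_{\phi(s)})ds\,\Big|\,\mathcal F_t\Big].
\end{gather*}
The difference $Y=\hat X-X$ satisfies
\begin{equation}\label{Y}
Y_t=\int_0^t(\hat\alpha_s-\alpha_s)ds+e_t,\qquad e_t=\int_0^t\Big(1-\frac1{\phi'}\Big)d\hat\xi+\sigma\int_0^t(\sqrt{\phi'}-1)dW.
\end{equation}
The function $1-1/\phi'$ and its derivative are bounded by $C_\delta h$, and \eqref{confine} gives $\E\sup_t\hat\xi_t^2\le C$. Integration by parts and Doob's inequality yield
\begin{equation}\label{e}
\E\sup_te_t^2\le C_\delta h^2.
\end{equation}

\emph{Step 2: monotonicity.} Put $Q_t=\phi'(t)G(\hat X_t+B_{\phi(t)})-G(X_t+B_t)$. In $\HH$, it differs from $G(\hat X+B)-G(X+B)$ by at most $C_\delta h$. Hence
\[
\langle Q,Y\rangle\ge\lambda\|Y\|^2-C_\delta h\|Y\|,\qquad\|Q\|\le2L\|Y\|+C_\delta h.
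\]
On the other hand, \eqref{Y}, Fubini's theorem and \eqref{mono} give
\[
\langle Q,Y\rangle=\E\int_0^T(\hat p-p)(\hat\alpha-\alpha)dt+\langle Q,e\rangle\le C_\delta h\|Q\|.
\]
Together these inequalities show that $\|Y\|\le C_\delta h$.

\emph{Step 3: conclusion.} For $t\in I_\delta$ we have $\phi(t)=t+h$, so
\[
\sup_x|g(t+h,x)-g(t,x)|\le L\,\E|Y_t|+Ch.
\]
Fatou's lemma gives $\int_{I_\delta}k^2\le C_\delta$. By \eqref{kr}, $k^*\le(k1_{I_{\delta/2}})^*+C/\delta$ on $I_\delta$. The Hardy--Littlewood maximal inequality therefore bounds $k^*$ in $L^2(I_\delta)$, and Proposition \ref{threshold}(ii) finishes the proof.
\end{proof}

\subsection{Proof of the Main Theorem}

Existence and uniqueness are contained in Proposition \ref{wellposed}. Throughout, $a_i=\beta_i+B$.

\begin{proof}[Proof of a) and b) for $\theta<\infty$]
We prove these statements for every frozen game.

\emph{Step 1: the average velocity.} We claim that $r\le C_\delta$ on $I_\delta$. Since $r\le\theta$, we may assume $\theta\ge1$. For $j\ge0$, put
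\[
\delta_j=\tfrac\delta2(1+2^{-j}),\qquad\rho_j=\delta_j-\delta_{j+1}=2^{-j-2}\delta,\qquad M_j=1+\sup_{I_{\delta_j}}r.
\]
Let $s\in[\delta_{j+1},T-\delta_j]$. In the definition of $k^*(s)$, separate the intervals shorter than $\rho_j$ from the others. By \eqref{kr}, $k^*(s)\le CM_{j+1}+C/\rho_j$. Proposition \ref{threshold} then gives $|\dot\beta_i|\le C_\delta2^jM_{j+1}$ on this range.

For $t\in I_{\delta_j}$, apply \eqref{root} to both thresholds, with $\rho=\rho_j$. By Proposition \ref{energy} on $I_{\delta/2}$, and the bounds on $\beta_i$ and $\E|X_s|$, the constant $A$ can be chosen independent of $j$ and $\theta$. We obtain
\[
M_j\le C_\delta2^{3j/2}M_{j+1}^{1/2}.
\]
Since $M_n\le1+\theta$, iteration gives
\[
M_0\le(1+\theta)^{2^{-n}}\prod_{j<n}\big(C_\delta2^{3j/2}\big)^{2^{-j}}.
\]
As $n\to\infty$, the first factor tends to $1$ and the product converges. This proves the claim.

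Using the claim on $I_{\delta/2}$, we get $k^*\le C_\delta$ on $I_\delta$. So the thresholds are $C_\delta$-Lipschitz there. This proves b) and the bound on $\E[|\xi|_t-|\xi|_s]$.

\emph{Step 2: the Wasserstein bound.} Return to the coupling \eqref{Y}. The map $\phi$ is the identity outside $I_{\delta/2}$, so Step 1 gives $|\beta_i(\phi(t))-\beta_i(t)|\le C_\delta h$ for all $t<T$. By \eqref{feedback}, $\hat\alpha_t\le\alpha_t$ whenever $Y_t>C_\delta h$, and $\hat\alpha_t\ge\alpha_t$ whenever $Y_t<-C_\delta h$. Considering the last exit of $Y$ from $[-C_\delta h,C_\delta h]$, we find
\[
\sup_t|Y_t|\le C_\delta h+2\sup_t|e_t|.
\]
By \eqref{e}, $D^2(\mu_{t+h},\mu_t)\le C_\delta h$ for $t\in I_\delta$ and small $h$. The triangle inequality completes the proof.
\end{proof}

For the remaining case we recall the local boundary regularity theory of linear parabolic equations \cite[Chapter IV, Sections 5, 9 and 10]{LSU}. Write $C^{s,2s}$ for the parabolic H\"older space of order $s$ in time and $2s$ in space.
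\begin{itemize}
\item[(R)] Let $v$ be continuous on $\mathcal Q=(0,T)\times[0,d_0)$, vanish on $\{y=0\}$, and belong to $W^{1,2}_{q,\mathrm{loc}}$ in the interior for all $q<\infty$. Suppose that
\[
\pm\partial_tv+\tfrac{\sigma^2}2\partial_{yy}v+a(t)\partial_yv=\varphi.
\]
If $a$ and $\varphi$ are locally bounded on $\mathcal Q$, then $v\in W^{1,2}_{q,\mathrm{loc}}(\mathcal Q)$ for all $q<\infty$, and so $\partial_yv\in C^{1/4,1/2}_{\mathrm{loc}}(\mathcal Q)$. If $a,\varphi\in C^{s,2s}_{\mathrm{loc}}(\mathcal Q)$, where $2s>0$ is not an integer, then $v\in C^{s+1,2s+2}_{\mathrm{loc}}(\mathcal Q)$.
\end{itemize}

\begin{proof}[Proof of a) and c) for $\theta=\infty$]
Let $(\xi,\{\mu_t\})$ be a solution, and put $B_t=\int_0^tb(\mu_s)ds$. A superscript $n$ refers to the frozen game with this $B$ and with a velocity bound $\theta_n\to\infty$. By Proposition \ref{wellposed} and the estimates just proved, we can choose the sequence so that:
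\begin{itemize}
\item $X_t^n\to X_t$ almost surely, for almost every $t$;
\item $\beta_i^n\to\beta_i$ locally uniformly on $(0,T)$, where $\beta_i$ is locally Lipschitz and $\beta_2-\beta_1\ge d_0$.
\end{itemize}

\emph{Step 1: reflection.} Take $t_0>0$ with $X_{t_0}^n\to X_{t_0}$ almost surely, and $t_1\in(t_0,T)$. By b), $X_{t_0}\in[\beta_1(t_0),\beta_2(t_0)]$. The Skorokhod problem between two continuous, strictly separated curves has a unique solution for each continuous driving path, and this solution is continuous \cite{BKR}. Let $\bar X$ be the solution between $\beta_1$ and $\beta_2$, started from $X_{t_0}$ and driven by $\sigma W$.

On $[t_0,t_1]$, the distance from $X^n$ to $[\beta_1^n,\beta_2^n]$ exceeds its initial value by at most
\[
\sup_{t_0\le s\le t\le t_1}\big(\sigma|W_t-W_s|-(\theta_n-C)(t-s)\big),
\]
where $C$ bounds the speed of the thresholds there. This quantity tends to zero. Let $\epsilon_n\to0$ be the sum of the maximal distance, of $\max_i\sup_{[t_0,t_1]}|\beta_i^n-\beta_i|$, and of $|X_{t_0}^n-X_{t_0}|$.

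When $X^n-\bar X>\epsilon_n$, we have $X^n>\beta_1^n$ and $\bar X<\beta_2$, so $X^n-\bar X$ cannot increase. With the symmetric argument, $|X^n-\bar X|\le\epsilon_n$ on $[t_0,t_1]$. Therefore $X=\bar X$. Since $t_0$ can be arbitrarily small and $t_1$ is arbitrary, $X$ is a continuous reflected process on $(0,T)$, and $X^n\to X$ locally uniformly there. Part a) passes to the limit by lower semicontinuity.

\emph{Step 2: three Dirichlet problems.} Put $\mathcal O=\{0<t<T,\ \beta_1(t)<x<\beta_2(t)\}$. By Step 1 and \eqref{confine}, $g^n$ converges locally uniformly to $g(t,x)=\partial_xf(x+B_t,\mu_t)$, which is locally Lipschitz on $(0,T)\times\R$. By \eqref{cone}, the $u^n$ are locally equi-Lipschitz near $\mathcal O$ and its lateral boundary. Along a subsequence they converge to a function $u$.

The argument of Step 1 also applies to the optimal states started from $(t,x)$, where $\beta_1(t)\le x\le\beta_2(t)$. Writing $X^{t,x}$ for the reflected process, we obtain by dominated convergence
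\begin{equation}\label{rep}
u(t,x)=\E\Big[\int_t^{t_1}g(s,X_s^{t,x})ds+u(t_1,X_{t_1}^{t,x})\Big],\qquad t<t_1<T.
\end{equation}
Hence $u$ is a classical solution of $\partial_tu+\frac{\sigma^2}2\partial_{xx}u+g=0$ in $\mathcal O$. Put $w=\partial_xu$, $z=\partial_tu$ and $F(t,x)=\PP(X_t\le x)$. In $\mathcal O$,
\begin{equation}\label{three}
\partial_tw+\tfrac{\sigma^2}2\partial_{xx}w=-\partial_xg,\qquad\partial_tz+\tfrac{\sigma^2}2\partial_{xx}z=-\partial_tg,\qquad\partial_tF=\tfrac{\sigma^2}2\partial_{xx}F
\end{equation}
in the sense of distributions. The right-hand sides of the first two equations are locally bounded, so all three functions lie in $W^{1,2}_{q,\mathrm{loc}}(\mathcal O)$ for every $q<\infty$.

We check that they tend to zero at $\beta_1$, locally uniformly in time. For $F$ this follows from \eqref{holder}. For $w$, take $x<x'$. The reflected paths satisfy $0\le X^{t,x'}-X^{t,x}\le x'-x$, and they coincide from the time $\tau$ at which $X^{t,x'}$ hits $\beta_1$. So \eqref{rep} gives
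\[
0\le w(t,x')\le L\,\E[\tau\wedge t_1-t]+LT\,\PP(\tau>t_1).
\]
Since $\beta_1$ is locally Lipschitz, the right-hand side tends to zero as $x'\downarrow\beta_1(t)$, locally uniformly in $t<t_1$. Finally, \eqref{cone} gives $|z|\le C_\delta w$ on $I_\delta$. In the same way, $w$, $z$ and $1-F$ vanish at $\beta_2$.

\emph{Step 3: boundary conditions.} We work at $\beta_1$; the other boundary is symmetric. Write $\tilde v(t,y)=v(t,\beta_1(t)+y)$. This change of variables adds to each equation in \eqref{three} a first order term with coefficient $\pm\dot\beta_1$. By (R), the derivatives $\partial_y\tilde w$, $\partial_y\tilde z$ and $\partial_y\tilde F$ belong to $C^{1/4,1/2}_{\mathrm{loc}}(\mathcal Q)$.

We have $\partial_y\tilde w(t,0)>0$. Indeed, $w\ge0$ and $\partial_tw+\frac{\sigma^2}2\partial_{xx}w\le-\lambda$. If $K$ is a local Lipschitz constant of the boundaries, the strip $0<x-\beta_1(t)-K(s-t)<d_0/2$ lies in $\mathcal O$ for small $s-t\ge0$. Hopf's lemma in this strip gives the claim.

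Since $\partial_tw=\partial_xz$, we have $\partial_t\tilde w=\partial_y\tilde z+\dot\beta_1\partial_y\tilde w$. Integrate in time, let $y\downarrow0$, and use $\tilde w(\cdot,0)=0$. This gives
\begin{equation}\label{stefan}
\dot\beta_1(t)=-\frac{\partial_y\tilde z(t,0)}{\partial_y\tilde w(t,0)}.
\end{equation}

Next, let $r_1=\frac d{dt}\E\xi_t^+$ and $r_2=\frac d{dt}\E\xi_t^-$, which are locally bounded by a). On a short time interval, choose a smooth $\psi$ with $\psi'=1$ near $\beta_1$ and $\psi=0$ near $\beta_2$. It\^o's formula gives $\frac d{dt}\E\psi(X_t)=r_1+\frac{\sigma^2}2\E\psi''(X_t)$. We can also differentiate $\E\psi(X_t)=-\int_{\beta_1}^{\beta_2}\psi'F\,dx$, using \eqref{three} and integration by parts. Comparing the two results gives
\begin{equation}\label{flux}
r_1(t)=\tfrac{\sigma^2}2\,\partial_y\tilde F(t,0).
\end{equation}

\emph{Step 4: bootstrap.} For $\psi\in C^\infty(\R)$, call $t\mapsto\int\psi\,d\mu_t$ a moment. Locally in $(0,T)$, the measures $\mu_t$ have a common compact support. By It\^o's formula,
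\begin{equation}\label{moment}
\frac d{dt}\int\psi\,d\mu_t=\int\Big(b(\mu_t)\psi'+\frac{\sigma^2}2\psi''\Big)d\mu_t+r_1(t)\psi'(a_1(t))-r_2(t)\psi'(a_2(t)).
\end{equation}
Let $\mathrm S(s)$ be the following statement: the functions $\dot\beta_i$, $r_i$ and all moments belong to $C^s_{\mathrm{loc}}(0,T)$, and the local norms of a moment are controlled by finitely many derivatives of $\psi$ on a compact set. By \eqref{stefan}, \eqref{flux} and \eqref{moment}, $\mathrm S(1/4)$ holds.

Assume $\mathrm S(s)$ for some $s\in\{\frac14,\frac34,\frac54,\dots\}$. Since $b(\mu_t)$ is a moment, $B$ and $a_i$ belong to $C^{s+1}_{\mathrm{loc}}$. By \eqref{moment}, so does every moment, with the same kind of control. Hence every $\partial_x^jg$ is $C^{s+1}_{\mathrm{loc}}$ in time, locally uniformly in $x$. The coefficients and right-hand sides of the equations for $\tilde w,\tilde z,\tilde F$ therefore belong to $C^{s,2s}_{\mathrm{loc}}(\mathcal Q)$.

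By (R), these three functions belong to $C^{s+1,2s+2}_{\mathrm{loc}}(\mathcal Q)$. So the boundary values of their $y$-derivatives are $C^{s+1/2}_{\mathrm{loc}}$. Now \eqref{stefan}, \eqref{flux} and their analogues at $\beta_2$ give $\mathrm S(s+\frac12)$.

By induction, $\beta_i$, $B$ and $r_i$ are $C^\infty$ on $(0,T)$, and $F$ is $C^\infty$ up to both curves. Part c) follows with $m(t,x)=\partial_xF(t,x-B_t)$.
\end{proof}

\begin{remark}\label{sharp}
Let $b_0$ be constant, so that the frozen games above are the games (MFG-BD) themselves. For $0<s<t<T$, Step 1 and lower semicontinuity give
\[
\liminf_{\theta\to\infty}\ \theta\int_s^t\PP(\dot\xi^\theta_{s'}\ne0)\,ds'\ge\E\big[|\xi^\infty|_t-|\xi^\infty|_s\big].
\]
The right-hand side is positive, since an uncontrolled Brownian motion leaves a bounded strip with positive probability. So the order $1/\theta$ in b) cannot be improved. If $\chi$ has unbounded support, the bound on $\beta_i(0)$ shows that the fraction of players acting at time zero stays bounded away from zero as $\theta\to\infty$. So b) does not extend to $t=0$.
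\end{remark}

\section{Conclusion and discussion}

Under (B1)--(B3), and away from the endpoints of the horizon, the velocity of the mean field stays bounded as the players become faster. A higher individual speed is offset by a smaller fraction of active players. In the limit, each control is a reflection term, while the average control is a smooth function of time. The only discontinuity that can occur in equilibrium is an initial jump.

Some questions remain. We have not determined how $C_\delta$ behaves as $\delta\to0$, or whether the terminal time needs to be excluded in a). The proof does not cover the globally Lipschitz costs and state-dependent drifts allowed in \cite{CGL}, since it relies on uniform convexity of the control problem. Finally, the monotonicity argument in Proposition \ref{energy} does not use the order of the real line, but Propositions \ref{threshold} and \ref{activity} do. We do not know whether the mean field has bounded velocity in higher dimensions.

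\end{document}
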